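# Eigenvalue Multiplicities of Symmetric Trigonometric Transforms with Arbitrary Frequency, Offset and Phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of the eight symmetric non-normalized discrete trigonometric transforms (DTT) has at most six distinct eigenvalues. We prove a converse for the $n\times n$ matrices with entries $\cos(\theta(k+a)(l+a)+\varphi)$, a three-parameter family containing all eight. Suppose that $\theta>0$ and that the row frequencies $\theta(k+a)$ lie in $[0,\pi]$. Then an eigenvalue of multiplicity at least three occurs only if the matrix is, up to sign and a zero border, a contiguous principal block of one of the eight DTT. Every other such matrix has at least $n/2$ distinct eigenvalues, and the threshold three is sharp. For unrestricted real parameters, a nonzero eigenvalue of multiplicity at least three forces the kernel to be periodic up to sign, with period at most $6n$. For the offsets and phases of the eight DTT, all eigenvalues are distinct unless $e^{i\theta}$ is a root of unity of order at most $4n-4$, and this bound is sharp.

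**Index Terms.** Discrete cosine transforms, discrete sine transforms, eigenvalue multiplicity, commuting operators, lower bounds

## I. Introduction

Discrete trigonometric transforms (DTT) are basic tools of signal processing, and their eigenspaces are needed to define fractional transforms. Eight of the sixteen DTT have symmetric matrices: the cosine transforms (DCT) and the sine transforms (DST) of types 1, 4, 5 and 8. In non-normalized form, all eight belong to the family

$$
\mathbf K=\Big(\cos\big(\theta(k+a)(l+a)+\varphi\big)\Big)_{k,l=0}^{n-1},\tag{1}
$$

with real frequency $\theta$, offset $a$ and phase $\varphi$. Their parameters are listed in Table I. In each case the row frequencies $\theta(k+a)$ lie in $[0,\pi]$:

$$
\theta>0,\qquad a\ge 0,\qquad \theta(a+n-1)\le\pi .\tag{2}
$$

We call (2) the *Nyquist range*.

**Table I. Parameters of the symmetric non-normalized DTT**

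| Type ($\varphi=0$) | $a$ | $2\pi/\theta$ | Type ($\varphi=-\pi/2$) | $a$ | $2\pi/\theta$ |
|---|---|---|---|---|---|
| DCT$_{(1)}$ | $0$ | $2n-2$ | DST$_{(1)}$ | $1$ | $2n+2$ |
| DCT$_{(4)}$ | $1/2$ | $2n$ | DST$_{(4)}$ | $1/2$ | $2n$ |
| DCT$_{(5)}$ | $0$ | $2n-1$ | DST$_{(5)}$ | $1$ | $2n+1$ |
| DCT$_{(8)}$ | $1/2$ | $2n+1$ | DST$_{(8)}$ | $1/2$ | $2n-1$ |

Bagheri Bardi, Daković, Yazdanpanah and Stanković [1] determined the spectra of these eight matrices. Whatever the order, there are at most two, four or six distinct eigenvalues, depending on the type. Earlier work on generalized and offset transforms [2], [3] relates such spectra to the discrete Fourier transform (DFT), under integrality conditions on the parameters.

Tridiagonal or nearly tridiagonal commuting matrices are constructed for the DFT in [4], [5] and for the symmetric DTT in [6]. Truncation to a centered interval leads to prolate functions. Their eigenvalues are simple in the continuous case [7], and the periodic discrete case is studied in [8]. Casper and Yakimov [9] found the eigenvalue multiplicities of the DFT on the vectors that, together with their transforms, are supported in a centered interval. The papers [1] and [9] are the closest to the present one. Both produce large eigenspaces at special parameters.

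Our aim is to determine how far the results of [1] can extend within the family (1). We show that, in the Nyquist range, the eight DTT and their blocks account for every eigenvalue of multiplicity three or more.

The method of [1] uses that $\mathbf K^2$ is a low-rank perturbation of a scalar matrix, which fails for general parameters. We extend $\mathbf K$ to an infinite lattice and use commuting difference operators of all orders. They come from the standard device of summing the four Fourier conjugates of an operator, and the three-term ones appear in [4], [5], [9]. Counting operators against boundary terms is an idea used in [10] to construct commuting differential operators. Here a count of that kind bounds the dimension of an eigenspace.

Section II states the results. Section III constructs the commuting operators, and Section IV derives the restrictions they place on eigenvectors. The theorems are proved in Section V.

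## II. Results

Throughout, $n\ge3$, and $d(\mathbf K)$ is the number of distinct eigenvalues of $\mathbf K$. Since $\mathbf K$ is real and symmetric, algebraic and geometric multiplicities agree.

In the Nyquist range put $Q=2\pi/\theta$. We call the parameters *classical* if

$$
Q\in\mathbb Z,\qquad 2a\in\mathbb Z,\qquad \varphi\in\tfrac{\pi}{2}\mathbb Z .\tag{3}
$$

For classical parameters, $\mathbf K$ is a contiguous principal block of $(\cos(\theta xy+\varphi))_{x,y\in\Omega}$, where $\Omega=(a+\mathbb Z)\cap[0,Q/2]$. This larger matrix may have a zero row and column at $0$ or at $Q/2$. With these removed it is, up to sign, one of the matrices of Table I, of a suitable order. The eight types correspond to the choice of sine or cosine, the parity of $2a$, and the parity of $Q$. Let $r$ be the number of rows of this DTT that are absent from $\mathbf K$.

**Theorem 1.** *Assume (2). If $\mathbf K$ has an eigenvalue $\lambda$ of multiplicity at least three, then the parameters are classical and $\lambda=\pm\sqrt Q/2$.*

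This determines $d(\mathbf K)$ up to a constant factor throughout the Nyquist range.

**Corollary 1.** *Assume (2). If the parameters are not classical, then $d(\mathbf K)\ge n/2$. If they are classical, then*

$$
\tfrac12\min\{r,\,n/2\}-2\ \le\ d(\mathbf K)\ \le\ \min\{n,\,r+6\}.\tag{4}
$$

Thus, along a sequence of matrices in the Nyquist range with $n\to\infty$, the number $d(\mathbf K)$ is bounded if and only if the parameters are eventually classical with bounded $r$. For $r=0$, the upper bound in (4) matches the six eigenvalues of the DCT$_{(1)}$ found in [1].

The next two theorems do not assume (2).

**Theorem 2.** *Let $\theta,a,\varphi$ be real. If $\mathbf K$ has a nonzero eigenvalue of multiplicity at least three, then there is an integer $T$ with*

$$
1\le T\le 6n,\qquad \theta T\in2\pi\mathbb Z,\qquad \theta aT\in\pi\mathbb Z .\tag{5}
$$

Condition (5) says that replacing $k$ by $k+T$ in (1) changes the entries by at most a common sign. In particular, if $\theta/\pi$ or $\theta a/\pi$ is irrational, every nonzero eigenvalue has multiplicity at most two.

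**Theorem 3.** *Let $(a,\varphi)$ be one of the four pairs in Table I, and let $\theta$ be real. If $e^{ij\theta}\neq1$ for all integers $1\le j\le4n-4$, then $\mathbf K$ has $n$ distinct eigenvalues.*

For $\theta=2\pi/N$, Theorem 3 belongs to the prolate setting of [8], [9]. Its point is that $\theta$ is arbitrary and the threshold is exact.

Section V-E shows that "three" cannot be replaced by "two" in Theorem 1 or Theorem 2, and that $4n-4$ cannot be lowered. It also shows that some restriction such as (2) is needed in Theorem 1.

## III. Commuting operators

Let $X=a+\mathbb Z$ and $q=e^{i\theta}$. Intervals denote their intersections with $X$, and $|I|$ is the number of points of an interval $I$. For a finitely supported $v:X\to\mathbb C$ and every $x\in X$, define

$$
(F_\pm v)(x)=\sum_y e^{\pm i\theta xy}v(y),\qquad
(\mathcal Kv)(x)=\sum_y\cos(\theta xy+\varphi)\,v(y).
$$

Thus $\mathcal K=\frac12(e^{i\varphi}F_++e^{-i\varphi}F_-)$. The matrix $\mathbf K$ is the block of $\mathcal K$ on $[a,a']$, where $a'=a+n-1$.

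For a given real $\lambda$ we write $M=\mathcal K-\lambda$. We use the bilinear pairing $\langle f,w\rangle=\sum_x f(x)w(x)$, in which one factor is finitely supported. The operators $F_\pm$ and $M$ are symmetric for this pairing.

The Vandermonde determinant gives the following fact.

**(V)** *If a linear combination of $m$ sequences $x\mapsto e^{i\omega x}$ vanishes at $m$ consecutive points, it vanishes on $X$. If the ratios $e^{i\omega}$ are distinct, all its coefficients are then zero.*

For an integer $s\ge1$, let $\mathcal L_s$ be the space of Laurent polynomials $\ell(z)=\sum_{j=-s}^sc_jz^j$ with $c_{-s}=c_s$.

**Lemma 1.** *For every $\ell\in\mathcal L_s$ there is an operator $P=P_{s,\ell}$ of the form*

$$
\begin{aligned}
(Pf)(x)={}&\ell\big(e^{i\theta(x+s/2)}\big)f(x+s)+\ell\big(e^{-i\theta(x-s/2)}\big)f(x-s)\\
&+\sum_{|t|<s}p_t(x)f(x+t)
\end{aligned}\tag{6}
$$

*such that $F_\pm Pv=PF_\pm v$ for all finitely supported $v$. Its coefficients are Laurent polynomials in $e^{i\theta x}$.*

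*Proof.* For integers $j,t$ put $(E_{j,t}f)(x)=e^{i\theta j(x+t/2)}f(x+t)$. Shifting the summation index gives

$$
F_+E_{j,t}=E_{-t,j}F_+,\qquad F_-E_{j,t}=E_{t,-j}F_- .
$$

Therefore

$$
P=\sum_{j=-s+1}^{s}c_j\big(E_{j,s}+E_{-s,j}+E_{-j,-s}+E_{s,-j}\big)
$$

commutes with $F_\pm$. With $z=e^{i\theta(x+s/2)}$, a term with $|j|<s$ contributes $c_jz^j$ to the coefficient of $f(x+s)$, and the term $j=s$ contributes $c_s(z^s+z^{-s})$. The coefficient of $f(x-s)$ is found in the same way. ∎

Two cases with $s=1$ will be used explicitly. The choice $\ell=1$ gives

$$
(Hf)(x)=f(x+1)+f(x-1)+2\cos(\theta x)f(x).
$$

For real $\xi$, the choice $\ell(z)=z+z^{-1}-2\cos\theta\xi$ gives

$$
\begin{aligned}
(L_\xi f)(x)={}&\tau(x+\tfrac12)f(x+1)+\tau(x-\tfrac12)f(x-1)\\
&-4\cos(\theta\xi)\cos(\theta x)f(x),
\end{aligned}\tag{7}
$$

where $\tau(t)=2\cos\theta t-2\cos\theta\xi$.

## IV. Gaps of eigenvectors

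Let $v\ne0$ be finitely supported, and let $I=[x_-,x_+]$ be the smallest interval containing its support. We call $v$ a *local eigenvector* for $\lambda$ if $g=Mv$ vanishes on $I$ and $\mathcal Kv$ is not identically zero. The last condition is automatic when $\lambda\neq0$.

Outside $I$ we have $g=\mathcal Kv$, which by (V) cannot vanish at $2|I|$ consecutive points. Hence there are nearest points $y_-<x_-$ and $y_+>x_+$ at which $g\neq0$. The *gaps*

$$
\gamma_-=x_--y_--1,\qquad \gamma_+=y_+-x_+-1
$$

satisfy

$$
0\le\gamma_\pm\le 2|I|-1 .\tag{8}
$$

We associate with $v$ the four numbers

$$
z_1=e^{i\theta x_-},\quad z_2=e^{-i\theta x_+},\quad z_3=e^{-i\theta y_-},\quad z_4=e^{i\theta y_+}.
$$

They satisfy

$$
z_4/z_1=q^{|I|+\gamma_+},\qquad z_3/z_2=q^{|I|+\gamma_-}.\tag{9}
$$

We first show that multiplicity three produces gaps, and then that gaps force coincidences among these four numbers.

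### A. Existence of gaps

**Lemma 2.** *If $\lambda$ is an eigenvalue of $\mathbf K$ of multiplicity at least three, there is $v\ne0$, supported in $[a+1,a'-1]$, with $Mv=0$ on $[a-1,a'+1]$.*

*Proof.* Extend the vectors of the eigenspace by zero. For two such vectors $v,w$, the identity $\langle Hv,Mw\rangle=\langle HMv,w\rangle$ reads

$$
\begin{aligned}
&v(a)(Mw)(a-1)+v(a')(Mw)(a'+1)\\
&\qquad=w(a)(Mv)(a-1)+w(a')(Mv)(a'+1).
\end{aligned}
$$

So the image of the eigenspace under the linear map

$$
v\mapsto\big(v(a),\ v(a'),\ (Mv)(a-1),\ (Mv)(a'+1)\big)
$$

is isotropic for a nondegenerate skew form on $\mathbb C^4$. It has dimension at most two, so the map has a nonzero kernel. ∎

If this $v$ satisfies $\mathcal Kv\not\equiv0$, it is a local eigenvector with $\gamma_-,\gamma_+\ge2$.

### B. General case

**Lemma 3.** *If a local eigenvector has $\gamma_-,\gamma_+\ge2$, then $z_1,z_2,z_3,z_4$ take at most two distinct values.*

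*Proof.* Put $J=(y_-,y_+)$. For $s\ge0$ define

$$
\begin{aligned}
U&=\{w:\ \operatorname{supp}w\subset I,\ \ Mw=0\text{ on }J\},\\
V_s&=\{w:\ \operatorname{supp}w\subset(y_-+s,\,y_+-s),\ \ Mw=0\text{ on }[x_--s,\,x_++s]\}.
\end{aligned}
$$

The space $U$ is the kernel of the block of $M$ with rows $J$ and columns $I$. The space $V_0$ is the kernel of the transposed block. The two blocks have equal rank, so

$$
\dim V_0-\dim U=|J|-|I|=\gamma_-+\gamma_+ .\tag{10}
$$

The spaces $V_s$ decrease with $s$. For $s\ge1$ and $w\in V_{s-1}$ put

$$
\begin{aligned}
b_1&=v(x_-)\,(Mw)(x_--s), & b_2&=v(x_+)\,(Mw)(x_++s),\\
b_3&=-g(y_-)\,w(y_-+s), & b_4&=-g(y_+)\,w(y_+-s).
\end{aligned}
$$

Since $v(x_\pm)$ and $g(y_\pm)$ are nonzero, the linear map $w\mapsto(b_1,b_2,b_3,b_4)$ has kernel exactly $V_s$.

For $P=P_{s,\ell}$, Lemma 1 and the symmetry of $M$ give

$$
\langle Pv,Mw\rangle=\langle Pg,w\rangle .
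$$

On the left, $Pv$ is supported in $[x_--s,x_++s]$, and $Mw$ vanishes there except at the two endpoints. On the right, $w$ is supported in $[y_-+s,y_+-s]$ and $g$ vanishes on $J$. Thus only $g(y_-)$ and $g(y_+)$ contribute, through the shifts by $\mp s$. By (6) the identity becomes

$$
\sum_{k=1}^4\ell\big(e^{-i\theta s/2}z_k\big)\,b_k=0\qquad\text{for all }\ell\in\mathcal L_s .\tag{11}
$$

So far no assumption on the gaps has been used.

Suppose that three of the $z_k$ are distinct. The space $\mathcal L_1$ is spanned by $1$ and $z+z^{-1}$, and the latter function takes each value at most twice. So (11) imposes two independent conditions when $s=1$. For $s\ge2$ the space $\mathcal L_s$ contains $z^{-1},1,z$, and (11) imposes at least three. Hence

$$
\dim V_0-\dim V_s\le 2+(s-1)=s+1\qquad(s\ge1).
$$

For $s=\max\{\gamma_-,\gamma_+\}$ we have $V_s\subset U$. Now (10) gives $\gamma_-+\gamma_+\le s+1$. This means $\min\{\gamma_-,\gamma_+\}\le1$, contrary to the assumption. ∎

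### C. Even and odd case

Suppose that $c\in2a+\mathbb Z$ and $\theta c\in2\pi\mathbb Z$, and put $(Rf)(x)=f(c-x)$. For $x,y\in X$ we have

$$
\theta(c-x)(c-y)-\theta xy=\theta c\,(c-x-y)\in2\pi\mathbb Z .
$$

Hence $R$ commutes with $M$. A local eigenvector with $Rv=\pm v$ therefore has equal gaps.

**Lemma 4.** *Let $v$ be a local eigenvector with $Rv=\varepsilon v$, where $\varepsilon=\pm1$, and with $\gamma_-=\gamma_+=\gamma\ge1$. Then $q^{|I|+\gamma}=1$.*

*Proof.* Let $U^\varepsilon$ and $V_s^\varepsilon$ be the subspaces of $U$ and $V_s$ on which $R=\varepsilon$. The rank argument for (10), restricted to vectors of this parity, gives $\dim V_0^\varepsilon-\dim U^\varepsilon=\gamma$. Since $v\in U^\varepsilon$, we have $\dim V_0^\varepsilon\ge2$.

Here $z_1=z_2$ and $z_3=z_4$. For $w\in V_{s-1}^\varepsilon$ we also have $b_1=b_2$ and $b_3=b_4$. So (11) reduces to

$$
\ell(e^{-i\theta s/2}z_1)\,b_1+\ell(e^{-i\theta s/2}z_4)\,b_4=0 .
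$$

Taking $s=1$ and $\ell=1$ gives $\dim V_0^\varepsilon-\dim V_1^\varepsilon\le1$. If $z_1\ne z_4$, taking $\ell=1$ and $\ell=z$ gives $V_s^\varepsilon=V_{s-1}^\varepsilon$ for all $s\ge2$. As $V_s=0$ for large $s$, this would yield $\dim V_0^\varepsilon\le1$. Therefore $z_1=z_4$, and (9) completes the proof. ∎

## V. Proofs for the multiplicity bounds

### A. Nyquist range case

We prove Theorem 1. Take $v$ from Lemma 2. By (2),

$$
1\le x_-\le x_+\le Q/2-1,\qquad |I|\le Q/2-1 .\tag{12}
$$

The numbers $e^{\pm i\theta y}$, $y\in I$, are distinct, so $\mathcal Kv\not\equiv0$ by (V), even if $\lambda=0$. Thus Lemma 3 applies.

*Step 1: $Q$ and $2a$ are integers.* Since $0<x_-+x_+<Q$, we have $z_1\neq z_2$. Hence $z_3,z_4\in\{z_1,z_2\}$. By (8) and (12),

$$
x_+<y_+<x_++Q,\qquad x_--Q<y_-<x_- .
$$

It follows that

$$
y_+\in\{Q-x_+,\ Q+x_-\},\qquad y_-\in\{-x_-,\ x_+-Q\}.\tag{13}
$$

The points $x_\pm,y_\pm$ all lie in $a+\mathbb Z$. So $y_+=Q-x_+$ implies $Q-2a\in\mathbb Z$, and $y_-=-x_-$ implies $2a\in\mathbb Z$. Each of the other two alternatives implies $Q\in\mathbb Z$. This settles three of the four combinations.

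In the fourth, $y_+=Q+x_-$, $y_-=x_+-Q$ and $Q\in\mathbb Z$. Write

$$
\mathcal Kv=f_++f_-,\qquad f_\pm=\tfrac12e^{\pm i\varphi}F_\pm v .\tag{14}
$$

Then $f_\pm(x+Q)=e^{\pm2\pi ia}f_\pm(x)$. The sum $f_++f_-$ vanishes on $(x_+-Q,x_-)$ and on the translate of this interval by $Q$. If $2a\notin\mathbb Z$, the two multipliers differ, so $f_+$ itself vanishes there. This gives $Q-|I|>|I|$ consecutive zeros of $F_+v$, contradicting (V). Hence $2a\in\mathbb Z$.

In all four combinations, (13) shows that

$$
Mv=0\quad\text{on }(-x_-,\,Q-x_+).\tag{15}
$$

*Step 2: separation of sine and cosine.* Write $\mathcal K=\alpha\,\mathcal C+\beta\,\mathcal S$. Here $\mathcal C$ and $\mathcal S$ have kernels $\cos\theta xy$ and $\sin\theta xy$, and $\alpha=\cos\varphi$, $\beta=-\sin\varphi$. With $\eta=(-1)^{2a}$, every finitely supported $u$ satisfies

$$
\begin{aligned}
(\mathcal Cu)(-x)&=(\mathcal Cu)(x), & (\mathcal Cu)(Q-x)&=\eta\,(\mathcal Cu)(x),\\
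(\mathcal Su)(-x)&=-(\mathcal Su)(x), & (\mathcal Su)(Q-x)&=-\eta\,(\mathcal Su)(x).
\end{aligned}\tag{16}
$$

By (15), $\mathcal Kv$ vanishes on $(-x_-,x_-)$ and on $(x_+,Q-x_+)$. These intervals are symmetric about $0$ and $Q/2$. With $\Omega=[0,Q/2]$, the opposite parities in (16) give

$$
\alpha\,\mathcal Cv=\beta\,\mathcal Sv=0\quad\text{on }\Omega\setminus I .\tag{17}
$$

Let $\omega(x)=\frac12$ for $x\in\{0,Q/2\}$, and $\omega(x)=1$ otherwise. For $y\in(0,Q/2)$ and $y'\in\Omega$ we have the usual orthogonality relations

$$
\sum_{x\in\Omega}\omega(x)\cos\theta xy\,\cos\theta xy'
=\sum_{x\in\Omega}\omega(x)\sin\theta xy\,\sin\theta xy'=\frac Q4\,\delta_{yy'} .\tag{18}
$$

Indeed, the products equal $\frac12[\cos\theta x(y-y')\pm\cos\theta x(y+y')]$. They are even and $Q$-periodic in $x$, so each weighted sum is half of the sum over a full period.

Let $Cu$ and $Su$ be the restrictions to $\Omega$ of $\frac2{\sqrt Q}\mathcal Cu$ and $\frac2{\sqrt Q}\mathcal Su$, extended by zero. If $\alpha\ne0$, then (17) and (18) show that $Cv$ is supported in $I$ and $C^2v=v$. If $\beta\neq0$, the same holds for $S$. By (15),

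$$
\alpha\,Cv+\beta\,Sv=\frac{2\lambda}{\sqrt Q}\,v .\tag{19}
$$

If $\alpha\beta=0$, the parameters are classical, and (19) gives $\lambda=\pm\sqrt Q/2$. It remains to exclude $\alpha\beta\ne0$.

*Step 3: a condition on supports.* Let $u\neq0$ be supported in $(0,Q/2)$, with first and last nonzero entries at $p_-$ and $p_+$. We claim that

$$
|\mathcal Cu|=|\mathcal Su|\text{ on }\Omega\quad\Longrightarrow\quad \eta=-1\ \text{ and }\ p_-+p_+=Q/2 .\tag{20}
$$

By (16), the equality of moduli extends to all of $X$. Put $h_j=\sum_{y+y'=j}u(y)\overline{u(y')}$. Since $e^{i\theta xQ}=\eta$ on $X$,

$$
\begin{aligned}
0=|\mathcal Cu(x)|^2-|\mathcal Su(x)|^2&=\sum_{j=1}^{Q-1}h_j\cos\theta xj\\
&=\frac12\sum_{j=1}^{Q-1}(h_j+\eta h_{Q-j})e^{i\theta xj}.
\end{aligned}
$$

By (V), $h_j=-\eta h_{Q-j}$ for all $j$. The first and last nonzero terms of $(h_j)$ are $h_{2p_-}=|u(p_-)|^2$ and $h_{2p_+}=|u(p_+)|^2$. Their indices must add up to $Q$. Both terms are positive, so $\eta=-1$. This proves (20).

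*Step 4: the phase.* Suppose that $\alpha\beta\neq0$. By (19), the complex spans of $\{v,Cv\}$ and $\{v,Sv\}$ are the same space $Z$. Its elements are supported in $I$. Both $C$ and $S$ map $Z$ to itself, and they are unitary on $Z$ by (18). An eigenvector $u\in Z$ of $C^{-1}S$ therefore satisfies

$$
\mathcal Su=\mu\,\mathcal Cu\quad\text{on }\Omega,\qquad|\mu|=1 .\tag{21}
$$

By (20), $X=\frac12+\mathbb Z$, and $Q/2=p_-+p_+$ is an integer. So (12) gives $I\subset[\frac32,\frac Q2-\frac32]$. Both sides of (21) vanish at $\frac12$ and $\frac Q2-\frac12$, since these points lie in $\Omega\setminus I$. By (16), relation (21) then holds on $[-\frac12,\frac Q2+\frac12]$.

Take $\xi=p_++\frac12$ and $u'=L_\xi u$. The three-term operator $L_\xi$ commutes with $\mathcal C$ and $\mathcal S$, so $u'$ also satisfies (21). By (7),

$$
u'(p_++1)=0,\qquad u'(p_--1)=\tau(p_--\tfrac12)\,u(p_-)\neq0,
$$

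because $0<\theta(p_--\frac12)<\theta\xi<\pi$. Thus $u'$ is supported in $(0,Q/2)$, and the endpoints of its support add up to less than $Q/2$. This contradicts (20) and proves Theorem 1. ∎

### B. Blocks of the eight DTT

We prove Corollary 1. Its first assertion is immediate from Theorem 1, so let the parameters be classical.

Let $\nu\le2$ be the number of points of $[a,a']$ that belong to $\{0,Q/2\}$. Let $W$ be the set of the other $n-\nu$ points, and let $\mathbf K_0$ be the block of $\mathcal K$ on $W$. Let $\mathbf B$ be the block with columns $W$ and with those rows $x\in\Omega\setminus W$ for which $\cos(\theta xy+\varphi)$ is not identically zero in $y\in X$. It has between $r$ and $r+\nu$ rows. By (18),

$$
\mathbf K_0^2+\mathbf B^T\mathbf D\mathbf B=\frac Q4\,\mathbf I
$$

with $\mathbf D$ diagonal and positive. So $\ker\mathbf B$ is the sum of the eigenspaces of $\mathbf K_0$ for $\pm\sqrt Q/2$.

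Extended by zero, these eigenvectors are eigenvectors of $\mathbf K$. They span a space of dimension at least $n-r-2\nu$. Hence $\mathbf K$ has at most $r+4$ other eigenvalues, which proves the upper bound in (4).

The rows of $\mathbf B$ are samples of nonzero sinusoids with distinct frequencies in $[0,\pi]$. By (V), any $m$ of them are independent if $2m\le n-\nu$. Therefore

$$
\operatorname{rank}\mathbf B\ge\min\{r,n/2\}-\tfrac32 .
$$

By Cauchy interlacing, each multiplicity for $\mathbf K$ exceeds the corresponding one for $\mathbf K_0$ by at most $\nu$. So at least

$$
n-(n-\nu-\operatorname{rank}\mathbf B)-2\nu\ \ge\ \min\{r,n/2\}-\tfrac72
$$

eigenvalues of $\mathbf K$, counted with multiplicity, differ from $\pm\sqrt Q/2$. By Theorem 1 each has multiplicity at most two. The lower bound follows. ∎

### C. Unrestricted parameters case

We prove Theorem 2. Take $v$ from Lemma 2. Since $\lambda\neq0$, Lemma 3 applies.

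*Step 1: $q$ is a root of unity of order $N\le6n$.* If $z_1=z_4$ or $z_2=z_3$, this follows from (8) and (9). Otherwise $\{z_1,z_4\}=\{z_2,z_3\}$, and there are two possibilities.

If $z_1=z_3$ and $z_2=z_4$, multiplying the relations (9) gives $q^{2|I|+\gamma_-+\gamma_+}=1$. The exponent is at most $6n$.

If $z_1=z_2$ and $z_3=z_4$, then $c=x_-+x_+$ satisfies $\theta c\in2\pi\mathbb Z$, and $q^{\gamma_+-\gamma_-}=1$. This suffices unless $\gamma_+=\gamma_-$. In that case the reflection $R$ preserves $I$ and $(y_-,y_+)$. One of $v\pm Rv$ is nonzero, and it is a local eigenvector with gaps at least two. Lemma 4 and (8) then give $N\le3n$.

*Step 2: reduction to one period.* Put $\rho=e^{i\theta aN}$, so that $e^{i\theta xN}=\rho$ for all $x\in X$. Suppose that no $T$ satisfies (5). Then

$$
\rho^{2j}\ne1\quad\text{for all integers }j\ge1\text{ with }jN\le6n .\tag{22}
$$

We have $z_1^N=z_4^N=\rho$ and $z_2^N=z_3^N=\rho^{-1}\neq\rho$. So Lemma 3 forces $z_1=z_4$ and $z_2=z_3$. By (9), $N$ divides both numbers $|I|+\gamma_\pm$, which are at most $3n$.

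The functions in (14) satisfy $f_\pm(x+N)=\rho^{\pm1}f_\pm(x)$. Let $\gamma=\min\{\gamma_-,\gamma_+\}$. For $1\le k\le\gamma$, the sum $f_++f_-$ vanishes at $y_-+k$ and at $x_++k$. These points differ by $|I|+\gamma_-$. By (22), both $f_+$ and $f_-$ vanish on $x_++k+N\mathbb Z$. In particular, $\gamma<N$.

Write $|I|+\gamma=tN$ and $\Pi=[x_-,x_-+N-1]$. Let $u_\pm$ be the restrictions of $f_\pm$ to $\Pi$. They are not both zero, and they vanish at the last $\gamma\ge2$ points of $\Pi$. Since $\lambda v=f_++f_-$ on $[x_-,x_-+tN-1]$,

$$
\lambda v(y+kN)=\rho^ku_+(y)+\rho^{-k}u_-(y)\qquad(y\in\Pi,\ 0\le k<t).
$$

Put $\boldsymbol\Phi=(e^{i\theta xy})_{x,y\in\Pi}$ and $\Gamma=\sum_{k=0}^{t-1}\rho^{2k}$. Substitution in the definition of $f_\pm$ gives

$$
2\lambda e^{-i\varphi}u_+=\boldsymbol\Phi(\Gamma u_++tu_-),\qquad
2\lambda e^{i\varphi}u_-=\overline{\boldsymbol\Phi}(tu_++\overline\Gamma u_-).
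$$

Since $\boldsymbol\Phi\overline{\boldsymbol\Phi}=N\mathbf I$, the second equation shows that $\boldsymbol\Phi u_-$ lies in the span of $u_+,u_-$. Since $\Gamma\ne0$ by (22), the first shows the same for $\boldsymbol\Phi u_+$. Hence $\boldsymbol\Phi$ has an eigenvector $u$ that vanishes at the last two points of $\Pi$. Its eigenvalue $\mu$ is nonzero. Extending $u$ by zero, we obtain

$$
F_+u=\mu\sum_{k\in\mathbb Z}\rho^k\,u(\cdot-kN).\tag{23}
$$

*Step 3: contradiction.* Let $p_\pm$ be the endpoints of the support of $u$, and put $s=N-(p_+-p_-)\ge3$. Take $P=P_{s,\ell}$ with $\ell(z)=z$, and put $c_k=\langle Pu,\,u(\cdot-kN)\rangle$. The vector $Pu$ is supported in $[p_+-N,\,p_-+N]$. Hence $c_k=0$ for $|k|\ge2$, and by (6),

$$
c_1=e^{-i\theta(p_++s/2)}u(p_-)u(p_+),\qquad c_{-1}=e^{i\theta(p_--s/2)}u(p_-)u(p_+).
$$

The coefficients of $P$ are $N$-periodic. So the identity $\langle Pu,F_+u\rangle=\langle PF_+u,u\rangle$ and (23) give $\sum_k\rho^kc_k=\sum_k\rho^kc_{-k}$, that is,

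$$
(\rho-\rho^{-1})(c_1-c_{-1})=0 .
$$

Thus $c_1=c_{-1}$, and so $e^{-i\theta p_+}=e^{i\theta p_-}$. Raising this to the power $N$ gives $\rho^{-1}=\rho$, contrary to (22). ∎

### D. DTT kernels with arbitrary frequency

We prove Theorem 3. Use the reflection $(Rf)(x)=f(-x)$, with $\varepsilon=1$ for the cosine kernel and $\varepsilon=-1$ for the sine kernel. Fix a real $\lambda$. Let $\mathcal E$ be the space of vectors $u$, supported in $[-a',a']$, such that $Ru=\varepsilon u$ and $\mathcal Ku=2\lambda u$ on $[-a',a']$.

We claim that $\dim\mathcal E\le1$. Otherwise some nonzero $u\in\mathcal E$ vanishes at $\pm a'$. Then $|I|\le2a'-1\le2n-1$. Moreover, $u$ has at most $2n-2$ nonzero entries, because $u(0)=0$ when $a=1$.

By parity, $\mathcal Ku$ equals $F_+u$ or $-iF_+u$. This is a nontrivial combination of at most $2n-2$ exponentials, whose ratios are distinct by hypothesis. By (V), $u$ is a local eigenvector for $2\lambda$ with gap $1\le\gamma\le2n-3$. Lemma 4 gives $q^{|I|+\gamma}=1$ with $|I|+\gamma\le4n-4$, a contradiction.

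Now let $\mathbf Kv=\lambda v$, and if $a=0$ assume also that $v(0)=0$. Then $u=v+\varepsilon Rv$ belongs to $\mathcal E$, and $u$ determines $v$. For $a\ne0$ this proves that $\lambda$ has multiplicity at most one.

For $a=0$, a repeated eigenvalue would have an eigenvector with $v(0)=0$. Then $\mathcal E$ would be spanned by an even vector $u$ with $u(0)=0$. Take $\xi=n-\frac12$. The operator $L_\xi$ commutes with $R$ and $\mathcal K$. It does not couple $[-a',a']$ to its complement, because $\tau(\pm\xi)=0$. Hence it preserves $\mathcal E$, and $L_\xi u$ is a multiple of $u$. For $0\le k\le n-2$,

$$
\tau(k+\tfrac12)=4\sin\frac{\theta(n+k)}2\,\sin\frac{\theta(n-1-k)}2\neq0 .
$$

Evaluating (7) at $x=0$ gives $u(1)=0$. The three-term recurrence then gives $u=0$, a contradiction. ∎

### E. Sharpness

We use that deleting a row and the corresponding column lowers a multiplicity by at most one.

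*1) Multiplicity three in Theorem 1.* Let $n$ be odd and $N=2n-2$, so that $4\mid N$. The Hartley matrix $(\cos(2\pi kl/N-\pi/4))_{k,l=0}^{N-1}$ has square $\frac N2\mathbf I$. By the Gauss sum $\sum_{k=0}^{N-1}e^{2\pi ik^2/N}=(1+i)\sqrt N$, its trace is $2\sqrt{N/2}$. So its eigenvalue $\sqrt{N/2}$ has multiplicity $N/2+1=n$.

Deleting the last $n-2$ rows and columns leaves a repeated eigenvalue. The remaining matrix is (1) with $\theta=\pi/(n-1)$, $a=0$ and $\varphi=-\pi/4$. These parameters satisfy (2) and are not classical.

*2) Multiplicity three in Theorem 2.* Let $\theta/\pi$ be irrational and $a=-(n-1)/2$. The matrices $(\cos\theta xy)$ and $(\sin\theta xy)$ on $[a,a']$ are nonzero. The first annihilates odd vectors and has an even eigenvector with eigenvalue $\mu\neq0$. The second annihilates even vectors and has an odd eigenvector with eigenvalue $\mu'\ne0$.

Choose $\varphi$ with $\mu\cos\varphi=-\mu'\sin\varphi$. This common value is a nonzero repeated eigenvalue of $\mathbf K$, although (5) fails.

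*3) The bound $4n-4$.* By [1, Table II], the DST$_{(1)}$ of order $2n-3$ has the eigenvalue $\sqrt{n-1}$ with multiplicity $n-1$. Its leading $n\times n$ block therefore has a repeated eigenvalue. Here $\theta=\pi/(2n-2)$, so $e^{i\theta}$ has order exactly $4n-4$.

*4) The range restriction.* Let $n$ be even, $\theta=4\pi/n$ and $a=1/4$, with any $\varphi$. The $(x,x')$ entry of $\mathbf K^2$ is

$$
\frac12\sum_{y\in[a,a']}\cos\theta(x-x')y+\frac12\sum_{y\in[a,a']}\cos\big(\theta(x+x')y+2\varphi\big).
$$

The second sum vanishes, because $e^{i\theta(x+x')}$ is an $n$th root of unity different from $1$. The first vanishes for the same reason unless $x-x'\in\{0,\pm n/2\}$. For $x-x'=\pm n/2$ its terms are $\cos2\pi y=0$. Hence $\mathbf K^2=\frac n2\mathbf I$. So outside the Nyquist range, parameters violating (3) can give only two distinct eigenvalues.

## VI. Conclusion

Within the family (1) and the Nyquist range, the list of transforms in [1] is complete in a strong sense. A single eigenvalue of multiplicity three forces the matrix to be a block of one of the eight DTT, up to sign and a zero border. The number of distinct eigenvalues stays bounded as $n$ grows only when boundedly many rows are removed.

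Outside that range, a nonzero eigenvalue of multiplicity three still requires a kernel that is periodic up to sign. We have not determined the multiplicities for all such periodic kernels. We also do not know whether the bound $n/2$ for non-classical parameters in the Nyquist range can be raised to $n-O(1)$.

## References

[1] A. Bagheri Bardi, M. Daković, T. Yazdanpanah, and L. Stanković, "Eigenvalues of symmetric non-normalized discrete trigonometric transforms," arXiv:2302.08222, 2023.

[2] C. C. Tseng, "Eigenvalues and eigenvectors of generalized DFT, generalized DHT, DCT-IV and DST-IV matrices," *IEEE Trans. Signal Process.*, vol. 50, no. 4, pp. 866–877, 2002.

[3] S. C. Pei and J. J. Ding, "Generalized eigenvectors and fractionalization of offset DFTs and DCTs," *IEEE Trans. Signal Process.*, vol. 52, no. 7, pp. 2032–2046, 2004.

[4] B. W. Dickinson and K. Steiglitz, "Eigenvectors and functions of the discrete Fourier transform," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 30, no. 1, pp. 25–31, 1982.

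[5] F. A. Grünbaum, "The eigenvectors of the discrete Fourier transform: A version of the Hermite functions," *J. Math. Anal. Appl.*, vol. 88, pp. 355–363, 1982.

[6] S. C. Pei and W. L. Hsue, "Tridiagonal commuting matrices and fractionalizations of DCT and DST matrices of types I, IV, V, and VIII," *IEEE Trans. Signal Process.*, vol. 56, no. 6, 2008.

[7] D. Slepian and H. O. Pollak, "Prolate spheroidal wave functions, Fourier analysis and uncertainty—I," *Bell Syst. Tech. J.*, vol. 40, pp. 43–63, 1961.

[8] W. Y. Xu and C. Chamzas, "On the periodic discrete prolate spheroidal sequences," *SIAM J. Appl. Math.*, vol. 44, pp. 1210–1217, 1984.

[9] W. R. Casper and M. Yakimov, "The restricted discrete Fourier transform," arXiv:2407.20379, 2024.

[10] W. R. Casper and M. Yakimov, "Integral operators, bispectrality and growth of Fourier algebras," *J. Reine Angew. Math.*, vol. 766, pp. 151–194, 2020.
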